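# SIMILARITY OF FRAME OPERATORS FOR FRAMES OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible operator $L$ maps a frame of subspaces with frame operator $S$ to one with frame operator $S'$. We ask when $S'=LSL^{-1}$ can hold although the same relation fails for the individual projections. For a given $L$, this happens for some frame exactly when $|L|$ satisfies an explicit trace condition at two points of its spectrum. For a given tight frame, we parametrize all positive solutions $L$ by fixed points of a linear map. The least number of subspaces in a tight example is five. As applications, we determine the bounded observables for which the generalized Lüders theorem holds, and we give infinite dimensional counterexamples to a hypothesis of Moskaleva and Samoilenko.

**Keywords:** Hilbert space, frame of subspaces, frame operator, Lüders operation, transitive system of subspaces.

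**AMS Subject Classification:** 42C15, 47A62, 46L07

## 1. Introduction and preliminaries

Our purpose is to decide when the frame operator of a frame of subspaces transforms by similarity. To precondition an equation $Lu=f$, Jamali and Shokri Ternoniz [8, Section 2] pass from a frame of subspaces $\{H_\lambda\}$ with frame operator $S$ to the family $\{LH_\lambda\}$. They identify its frame operator as
$$S'=LSL^{-1}.\tag{1}$$
Their derivation uses the relations
$$\pi_{LH_\lambda}=L\pi_{H_\lambda}L^{-1}\quad\text{for all }\lambda\tag{2}$$
between orthogonal projections. These hold exactly when every $H_\lambda$ is invariant under $L^*L$ [6], which is the usual hypothesis for applying (1). (The proof of [8, Theorem 2.1] does not use (1).) However, (1) is only a weighted sum of the relations (2), so errors in the terms might cancel. We ask for which operators and which frames they do.

Throughout, $H$ is a separable complex Hilbert space, operators are bounded, and $\mathcal P$ is the set of positive invertible operators. Let $\mathcal W=\{(H_\lambda,v_\lambda)\}_{\lambda\in\Lambda}$ be a countable family of closed subspaces with weights $v_\lambda>0$, and write $\pi_\lambda=\pi_{H_\lambda}$. The family is a *frame of subspaces* [4] if
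$$AI\le S:=\sum_\lambda v_\lambda^2\pi_\lambda\le BI\tag{3}$$
for some $0<A\le B<\infty$. It is *tight* if $S$ is scalar and *Parseval* if $S=I$. For invertible $L$, we put $L\mathcal W=\{(LH_\lambda,v_\lambda)\}$ and denote its frame operator by $S'$. If $J_\lambda:H_\lambda\to H$ is the inclusion, then
$$\pi_{LH_\lambda}=LJ_\lambda(J_\lambda^*L^*LJ_\lambda)^{-1}J_\lambda^*L^*.\tag{4}$$

**Proposition 1.1.** *$L\mathcal W$ is a frame of subspaces with bounds $A\kappa^{-2}$ and $B\kappa^2$, where $\kappa=\|L\|\|L^{-1}\|$.*

*Proof.* See [6]. □

We call $(L,\mathcal W)$ an *exceptional pair* if (1) holds and (2) fails.

**Lemma 1.1.** *Each of (1) and (2) holds for $L$ if and only if it holds for $|L|$. For $L\in\mathcal P$, (1) means that $S'=S$ and $LS=SL$, while (2) means that $L$ commutes with every $\pi_\lambda$.*

*Proof.* Replacing $L$ by $|L|$ conjugates both sides of (1) and (2) by a unitary operator. If $L\in\mathcal P$ and $X=X^*$, then $LXL^{-1}$ is self-adjoint exactly when $X$ commutes with $L^2$, that is, with $L$. Apply this to $X=S$ and $X=\pi_\lambda$. □

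Two lines of earlier work are close to our question. The first concerns sums of projections. In finite dimension, similar tight frames with the same weights are unitarily equivalent [9]. Moskaleva and Samoilenko [12] proposed that inequivalent irreducible $n$-tuples of projections with scalar sum always give nonisomorphic transitive systems of subspaces, and they treated $n\le4$.

The second concerns the generalized Lüders theorem. This asserts that a self-adjoint fixed point $Y$ of $X\mapsto\sum A_kXA_k$, where $A_k\ge0$ and $\sum A_k^2=I$, commutes with every $A_k$. It holds when $Y$ is diagonalizable with a decreasing sequence of eigenvalues [3, 2], but fails in general [2, 11].

In Section 2 we characterize the operators that occur in exceptional pairs, and obtain a necessary and sufficient condition on $Y$ for the Lüders theorem. In Section 3 we find all solutions of (1) for a tight frame. In Section 4 we show that tight exceptional pairs begin at five subspaces, where both assertions of the hypothesis in [12] fail. For frames that are not tight we exclude three subspaces, but we do not settle the case of four.

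## 2. Finding exceptional operators by using flows

Let $Y$ be self-adjoint. We call a real number $a$ a *source* of $Y$, and $b$ a *sink* of $Y$, if respectively
$$\operatorname{tr}\big[(Y-a)\mathbf 1_{(a,a+\delta)}(Y)\big]=\infty,\qquad \operatorname{tr}\big[(b-Y)\mathbf 1_{(b-\delta,b)}(Y)\big]=\infty$$
for every $\delta>0$. We call $Y$ *transient* if it has a source $a$ and a sink $b$ with $a<b$. The terminology and the use of flows come from electrical networks [10].

Transience is preserved by increasing bi-Lipschitz functions on an interval containing the spectrum. Thus, for $L\in\mathcal P$, it is the same condition for $L$, $L^2$ and $\log L$.

**Lemma 2.1.** *If $Y$ has no orthonormal basis of eigenvectors, then it is transient.*

*Proof.* Some scalar spectral measure $\mu\ne0$ of $Y$ has no atoms. Let $a<b$ be the endpoints of its support. For each $\delta>0$, some interval $(a+\delta',a+\delta)$ with $\delta'>0$ has positive measure, so its spectral projection has infinite rank. Hence $a$ is a source. Likewise $b$ is a sink. □

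**Lemma 2.2.** *Let $Y$ be non-transient, with orthonormal eigenbasis $(e_i)$ and eigenvalues $y_i$. Suppose that $c_{ij}=c_{ji}\ge0$, that $\sum_jc_{ij}\le C$, and that*
$$\sum_jc_{ij}(y_j-y_i)=0\quad\text{for all }i.\tag{5}$$
*Then $c_{ij}=0$ whenever $y_i\ne y_j$.*

*Proof.* Call $\{i,j\}$ an edge if $c_{ij}>0$ and $y_i\ne y_j$. Suppose that the set $V$ of endpoints of edges is nonempty. By (5), every $i\in V$ has an edge to a larger value and an edge to a smaller value. Hence $a=\inf_Vy_i<b=\sup_Vy_i$, and neither is attained.

Suppose that $b$ is not a sink. Choose $k\in V$ with $y_k$ so close to $b$ that $D=\{i\in V:y_i\ge y_k\}$ satisfies $\sum_{i\in D}(b-y_i)<\infty$. For $i\in D$, (5) gives
$$\sum_jc_{ij}|y_j-y_i|=2\sum_jc_{ij}(y_j-y_i)_+\le2C(b-y_i).$$
Thus $\sum_{i\in D}\sum_jc_{ij}(y_j-y_i)$ converges absolutely, and it equals zero. The terms with $j\in D$ cancel. All other nonzero terms are negative, and there is at least one, because $k$ has an edge to a smaller value. This is impossible, so $b$ is a sink.

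Applying the argument to $-Y$ shows that $a$ is a source. This contradicts the hypothesis on $Y$. □

For the converse construction, fix $L\in\mathcal P$ and put $G=L^2$. Write $\psi\otimes\psi$ for the operator $x\mapsto\langle x,\psi\rangle\psi$. We call a countable family of nonzero vectors *balanced* if its frame operator $\sum\psi\otimes\psi$ is bounded and
$$\sum_\psi\frac{\|\psi\|^2}{\|L\psi\|^2}\,L\psi\otimes L\psi=\sum_\psi\psi\otimes\psi.\tag{6}$$
For the lines $\mathbb C\psi$ with weights $\|\psi\|$, this says that $S'=S$. A single eigenvector of $G$ is balanced.

**Lemma 2.3.** *Let $\Lambda_n$, $n\in\mathbb Z$, be disjoint finite sets, and let $K_i$, $i\in\bigcup\Lambda_n$, be mutually orthogonal nonzero subspaces reducing $G$. Suppose that each $K_i$ is identified with the same space $L_2(\Omega)$, with $G$ acting on it as multiplication by $g_i$. Suppose that numbers $p_i>0$ and $0<m_n\le\|G\|$ satisfy*
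$$\sum_{i\in\Lambda_n}p_i=1,\qquad m_{n-1}+\frac{p_i}2\le g_i\le m_n-\frac{p_i}2\quad(i\in\Lambda_n).\tag{7}$$
*Then for every $\theta>0$ there is a balanced family in $\bigoplus K_i$, containing no eigenvector of $G$, whose frame operator acts on each $K_i$ as multiplication by a function $s_i$ with $0<s_i\le\theta$.*

*Proof.* Let $(\phi_k)$ be an orthonormal basis of $L_2(\Omega)$. For $i\in\Lambda_n$ and $j\in\Lambda_{n+1}$ put
$$\alpha=\frac{p_ip_jm_n}{m_n-g_i},\qquad\beta=\frac{p_ip_jm_n}{g_j-m_n},\qquad\psi^\pm_{ijk}=\sqrt\alpha\,\phi_k\oplus(\pm\sqrt\beta\,\phi_k)\in K_i\oplus K_j.$$
These are not eigenvectors, since $g_i<m_n<g_j$. Each satisfies $\langle(G-m_n)\psi,\psi\rangle=0$, so $\|L\psi\|^2=m_n\|\psi\|^2$.

Summing over $k$ and both signs, the pair $(i,j)$ contributes $2\alpha\oplus2\beta$ to the right side of (6). It contributes $(2\alpha g_i/m_n)\oplus(2\beta g_j/m_n)$ to the left side. The left contribution minus the right one is $-2p_ip_j$ on $K_i$ and $2p_ip_j$ on $K_j$. The total difference on $K_i$, from its two neighbouring layers, is therefore $-2p_i+2p_i=0$.

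By (7), the frame operator acts on $K_i$, $i\in\Lambda_n$, as
$$2p_i\Big(\frac{m_n}{m_n-g_i}+\frac{m_{n-1}}{g_i-m_{n-1}}\Big)\le8\|G\|.$$
It remains to multiply all the vectors by a small constant. □

**Theorem 2.1.** *For an invertible operator $L$, the following are equivalent.*

(i) *$(L,\mathcal W)$ is exceptional for some frame of subspaces $\mathcal W$.*

(ii) *$(L,\mathcal W)$ is exceptional for some Parseval frame $\mathcal W$ of one dimensional subspaces.*

(iii) *$|L|$ is transient.*

*Proof.* By Lemma 1.1 we may assume that $L\in\mathcal P$. Clearly (ii) implies (i).

(i)⇒(iii). Suppose that (1) holds and that $Y=\log L$ is not transient. By Lemma 2.1, $Y$ has an orthonormal eigenbasis $(e_i)$, with eigenvalues $y_i$. Let $P_\lambda(t)$ be the orthogonal projection onto $e^{tY}H_\lambda$. Differentiating (4) gives
$$\dot P_\lambda=YP_\lambda+P_\lambda Y-2P_\lambda YP_\lambda,$$
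and consequently
$$\langle\dot P_\lambda e_i,e_i\rangle=2\sum_j|\langle P_\lambda e_i,e_j\rangle|^2(y_i-y_j).$$
Define
$$c_{ij}=\int_0^1\sum_\lambda v_\lambda^2|\langle P_\lambda(t)e_i,e_j\rangle|^2\,dt.$$
Then $c_{ij}=c_{ji}$, and $\sum_jc_{ij}\le B\kappa^2$ by Proposition 1.1. By Lemma 1.1 and absolute convergence,
$$0=\langle(S'-S)e_i,e_i\rangle=2\sum_jc_{ij}(y_i-y_j).$$
Lemma 2.2 and continuity in $t$ give $\langle\pi_\lambda e_i,e_j\rangle=0$ whenever $y_i\ne y_j$. Hence (2) holds.

(iii)⇒(ii). Suppose first that $G$ has an orthonormal eigenbasis $(e_i)$, with eigenvalues $g_i$. Let $a<b$ be a source and a sink of $G$, and put $m_0=(a+b)/2$. Given $m_{n-1}<b$, with $n\ge1$, choose a finite set $\Lambda_n$ such that
$$\frac{m_{n-1}+b}2<g_i<b\quad(i\in\Lambda_n),\qquad T_n:=\sum_{i\in\Lambda_n}(b-g_i)\ge1.$$
Put $p_i=(b-g_i)/T_n$ and $m_n=(b+\max_{\Lambda_n}g_i)/2$. Then (7) holds for $n\ge1$. The reflected construction, moving from $m_0$ towards $a$, gives the layers with $n\le0$.

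Apply Lemma 2.3 with $\Omega$ a point and $\theta=1/2$. Add the eigenvectors $\sqrt{1-s_i}\,e_i$, where $s_i=0$ for unused indices. The resulting family is balanced, has frame operator $I$, and contains vectors that are not eigenvectors. This proves (ii) in this case.

Otherwise, $H$ is the orthogonal sum of the pure point subspace and at least one space $L_2(\mu)$, where $\mu$ is a probability measure without atoms and $G$ is multiplication by the variable. On the pure point subspace we use an orthonormal eigenbasis. Since $L_2(\mu)$ contains no eigenvectors, it suffices to find a balanced family with frame operator $I$ in each such summand.

Let $\mu(\Delta)>0$ and $\theta>0$. Choose an increasing sequence $(m_n)_{n\in\mathbb Z}$ with $\mu(\Delta\cap(m_{n-1},m_n))>0$ for all $n$. For small $\delta_n>0$, the set $\Delta\cap[m_{n-1}+\delta_n,m_n-\delta_n]$ still has positive measure. Split it into $r_n\ge1/\delta_n$ pieces of positive measure, and put $p_i=1/r_n$ for each piece. After normalization, each piece is isomorphic to $[0,1]$ as a measure space. Lemma 2.3 gives a balanced family whose frame operator is multiplication by a function $s\ne0$ with $0\le s\le\theta\mathbf 1_\Delta$.

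By Zorn's lemma, there is a maximal collection of such families for which all finite sums of the functions $s$ are at most $1$ almost everywhere. It is countable, because each $\int s\,d\mu$ is positive. If $\sum s\le1-\theta$ on a set of positive measure, we could add another family. Hence $\sum s=1$, and the union is the required family. □

**Remark 2.1.** Sources and sinks lie in the essential spectrum. Thus (1) and (2) are equivalent for every frame if $\dim H<\infty$ or if $L-I$ is compact. On the other hand, any $L$ whose modulus has a continuous spectral part occurs in an exceptional pair. The diagonal operator with simple eigenvalues $1+n^{-r}$ and $4-n^{-r}$, where $n\ge1$ and $r>0$, does so exactly when $r\le1$.

**Corollary 2.1.** *Let $Y$ be self-adjoint. There are positive operators $A_0,A_1,\dots$, not all commuting with $Y$, such that $\sum A_k^2=I$ and $\sum A_kYA_k=Y$, if and only if $Y$ is transient.*

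*Proof.* If $Y$ is not transient, apply Lemmas 2.1 and 2.2 with $c_{ij}=\sum_k|\langle A_ke_i,e_j\rangle|^2$.

If $Y$ is transient, add a scalar so that $Y\ge I$. Take the frame $\{(H_k,v_k)\}_{k\ge1}$ given by Theorem 2.1(ii) for $L=Y^{1/2}$, and write $\pi_kY\pi_k=d_k\pi_k$. By (4), the equation $S'=I$ becomes $\sum v_k^2d_k^{-1}\pi_k=Y^{-1}$. Put $A_k=v_kd_k^{-1/2}\pi_k$ and $A_0=(I-Y^{-1})^{1/2}$. Then $\sum A_k^2=I$ and $\sum A_kYA_k=I+(Y-I)=Y$. Some $\pi_k$ does not commute with $Y$. □

## 3. A parametrization based on fixed points

In this section $\mathcal W$ is tight, and we scale the weights so that $S=I$. Define
$$\Phi(X)=\sum_\lambda v_\lambda^2\pi_\lambda X\pi_\lambda,\qquad\Psi(X)=\sum_\lambda v_\lambda^2J_\lambda(J_\lambda^*X^{-1}J_\lambda)^{-1}J_\lambda^*,$$
the second map for $X\in\mathcal P$. By (4), $S'=L\Psi(X)L^*$ with $X=(L^*L)^{-1}$. Hence (1) is the nonlinear equation $\Psi(X)=X$.

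**Lemma 3.1.** *The map $\Psi$ is order preserving, concave and positively homogeneous. If $X_n\downarrow X\in\mathcal P$, then $\Psi(X_n)\downarrow\Psi(X)$. Moreover,*
$$\Phi(X^{-1})^{-1}\le\Psi(X)\le\Phi(X).\tag{8}$$

*Proof.* The summands are Schur complements, or shorted operators [1], so
$$\langle\Psi(X)x,x\rangle=\sum_\lambda v_\lambda^2\inf_{z\perp H_\lambda}\langle X(x+z),x+z\rangle.$$
This gives the first assertions. Taking $z=\pi_\lambda x-x$ gives the upper bound.

For the lower bound, use the inequality $(V^*ZV)^{-1}\le V^*Z^{-1}V$, valid for an isometry $V$ and a positive invertible $Z$. Take $Vx=(v_\lambda\pi_\lambda x)_\lambda\in\bigoplus H_\lambda$ and $Z=\bigoplus J_\lambda^*X^{-1}J_\lambda$. □

**Remark 3.1.** Here (1) is equivalent to the tightness of $L\mathcal W$. Indeed, if $S'=cI$, then $c^nX=\Psi^n(X)$ lies between $\|X^{-1}\|^{-1}I$ and $\|X\|I$ for all $n$. Hence $c=1$.

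Let $\mathcal F$ be the space of fixed points of $\Phi$, known as its noncommutative Poisson boundary [7]. It contains the commutant $\mathcal C$ of $\{\pi_\lambda\}$. Since $\Phi$ is normal, a Banach limit of $\Phi^n(X)$ in the weak* topology defines a unital completely positive projection $E$ of $B(H)$ onto $\mathcal F$. We use two standard results [13, Theorems 15.2 and 3.18].

* (Choi and Effros) With its given matrix order, $\mathcal F$ is a $C^*$-algebra for the product $X\circ Y=E(XY)$.
* (Choi) The self-adjoint $X$ with $E(X^2)=E(X)\circ E(X)$ span a unital $C^*$-subalgebra $\mathcal D$ of $B(H)$, and $E:\mathcal D\to(\mathcal F,\circ)$ is a homomorphism.

Clearly $\mathcal F\subset\mathcal D$. Also, $\mathcal D$ contains every $R\ge0$ with $E(R)=0$, since $0\le R^2\le\|R\|R$. Below, the exponent $-1$ always denotes the inverse in $B(H)$.

**Lemma 3.2.** *Let $Y\in\mathcal F\cap\mathcal P$ and $Z=E(Y^{-1})$. Then $E(Z^{-1})=Y$. If $X\in\mathcal D\cap\mathcal P$ satisfies $E(X)=Y$ and $\Psi(X)\le X$, then $X\ge Z^{-1}$.*

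*Proof.* We have $Z\ge\|Y\|^{-1}I$. Since $E$ is a homomorphism on $\mathcal D$, the elements $Y$ and $Z$ are inverse to each other for the product $\circ$. For the same reason, $E(Z^{-1})=Y$ and $E(X^{-1})=Z$. By (8), $X^{-1}\le\Phi(X^{-1})$. Iterating gives $X^{-1}\le E(X^{-1})=Z$. □

**Theorem 3.1.** *Let $\mathcal W$ be a Parseval frame of subspaces. The strong limit*
$$L\longmapsto\lim_{n\to\infty}\Phi^n(L^{-2})$$
*defines a bijection from the solutions $L\in\mathcal P$ of (1) onto $\mathcal F\cap\mathcal P$. The pair $(L,\mathcal W)$ is exceptional exactly when this limit is not in $\mathcal C$. In particular, $\mathcal W$ occurs in an exceptional pair if and only if $\mathcal F\ne\mathcal C$.*

*Proof.* If $\Psi(X)=X$, then (8) shows that $\Phi^n(X)$ increases to $E(X)\in\mathcal F\cap\mathcal P$. So the map is well defined.

Let $Y\in\mathcal F\cap\mathcal P$ and $Z=E(Y^{-1})$. By (8) and Lemma 3.2,
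$$\Psi(Y)\le Y,\qquad Z^{-1}\le Y,\qquad Z^{-1}\le\Psi(Z^{-1}).$$
Hence $\Psi^n(Y)$ decreases to a fixed point $X$ of $\Psi$ with $Z^{-1}\le X\le Y$. Applying $E$ gives $E(X)=Y$, which proves surjectivity.

Let $X_1$ be any fixed point of $\Psi$ with $E(X_1)=Y$. Then $X_1\le Y$, so $X_1\le X$ by monotonicity. The operators $Y-X$ and $R=X-X_1$ are positive and annihilated by $E$. Therefore $X_t=X-tR$ belongs to $\mathcal D$, and $E(X_t)=Y$.

Suppose that $t\ge1$ and $X_t\in\mathcal P$. Since $X_1=t^{-1}X_t+(1-t^{-1})X$, concavity gives
$$X_1=\Psi(X_1)\ge t^{-1}\Psi(X_t)+(1-t^{-1})X.$$
Thus $\Psi(X_t)\le X_t$, and Lemma 3.2 gives $X_t\ge Z^{-1}$. The set $\{t\ge1:X_t\in\mathcal P\}$ is consequently both open and closed in $[1,\infty)$, and it contains $1$. So $X-tR\ge0$ for all $t\ge1$, which forces $R=0$. This proves injectivity.

Every element of $\mathcal C\cap\mathcal P$ is fixed by $\Psi$ and by $E$. By injectivity, a fixed point $X$ of $\Psi$ lies in $\mathcal C$ exactly when $E(X)$ does. The last assertion follows because $\mathcal F\cap\mathcal P$ spans $\mathcal F$. □

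**Remark 3.2.** If the projections $\pi_\lambda$ generate a non-injective von Neumann algebra, then $\mathcal F\ne\mathcal C$ [2, 11]. Every such tight frame therefore occurs in an exceptional pair.

## 4. Frames with few subspaces

In this section we write $w_i=v_i^2$, and we add zero subspaces when convenient.

**Proposition 4.1.** *No frame of at most three subspaces occurs in an exceptional pair.*

*Proof.* Let $L\in\mathcal P$ satisfy (1). The subspace $H_1\cap H_2\cap H_3=\ker(S-\sum w_iI)$ reduces $L$ and all $\pi_i$. Passing to its orthogonal complement, we may assume that it is zero. Put
$$M_i=w_i\pi_{LH_i}L(I-\pi_i)=w_i(\pi_{LH_i}L-L\pi_i),$$
so that $\sum M_i=0$. For $\{i,j,k\}=\{1,2,3\}$, let $N_{ij}=w_kM_i\pi_kS^{-1}$. Then $M_i=N_{ij}+N_{ik}$ and $N_{ij}=-N_{ji}$.

The range of $N_{ij}$ thus lies in $LH_i\cap LH_j$. For $x\in H_i$, the vector $N_{ij}x=-N_{ik}x$ lies in all three image subspaces, so it is zero. Hence $N_{ij}=p_{ij}N_{ij}q_{ij}$, where $p_{ij}$ and $q_{ij}$ project orthogonally onto $LH_i\cap LH_j$ and $(H_i+H_j)^\perp$.

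Both $w_i^{-1}p_{ij}M_iq_{ij}$ and $w_j^{-1}p_{ij}M_jq_{ij}$ equal $p_{ij}Lq_{ij}$. Therefore
$$(w_i+w_j)N_{ij}=p_{ij}\big(w_iN_{jk}q_{jk}-w_jN_{ik}q_{ik}\big)q_{ij}.$$
We have $\gamma:=\max\|q_{jk}q_{ij}\|<1$. Otherwise there would be unit vectors whose three projections tend to zero, contrary to (3). So $\max\|N_{ij}\|\le\gamma\max\|N_{ij}\|$, and all $M_i$ vanish. □

The next proof uses the quadratic growth of the algebra of four projections with a scalar weighted sum. This growth is familiar from deformed preprojective algebras of type $\widetilde D_4$ [5]. We combine it with an operator version of the cutset proof that the planar lattice is recurrent [10].

**Theorem 4.1.** *No tight frame of at most four subspaces occurs in an exceptional pair. If $\mathcal W$ is such a frame and $L\mathcal W$ is tight, then $L\mathcal W=U\mathcal W$, where $U$ is the unitary polar factor of $L$.*

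*Proof.* Assume that $S=I$. By Theorem 3.1 and Remark 3.1, it suffices to show that a self-adjoint $Y\in\mathcal F$ with $\|Y\|\le1$ commutes with each $\pi_i$.

Let $\mathcal A_n$ be the span of $I$ and the products of at most $n$ of the projections. Put $x_i=w_i\pi_i$ and
$$a=x_1+x_2,\qquad b=x_1+x_3,\qquad c=x_2+x_3.$$
The operators $a+b-c$, $a-b+c$, $-a+b+c$ and $a+b+c$ equal $2x_1$, $2x_2$, $2x_3$ and $2(I-x_4)$. Their squares lie in $\mathcal A_1$. Taking linear combinations of these squares gives
$$ab+ba,\quad ac+ca,\quad bc+cb,\quad a^2+b^2+c^2\ \in\mathcal A_1.$$
So $\mathcal A_n$ is spanned modulo $\mathcal A_{n-1}$ by the $2n+1$ monomials $a^ib^jc^k$ with $i+j+k=n$ and $k\le1$.

Fix $\xi\in H$ and let $R_n$ be the orthogonal projection onto $\mathcal A_n\xi$. For $n\ge1$, the projection $Q=R_{n+1}-R_{n-1}$ has rank at most $8n$. Since
$$(I-R_n)\pi_iR_n=(R_{n+1}-R_n)\pi_i(R_n-R_{n-1}),$$
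the commutator $C_i=[\pi_i,R_n]$ satisfies $C_i=QC_iQ$ and $\|C_i\|\le1$. Its Hilbert–Schmidt norm therefore satisfies $\|C_i\|_2^2\le8n$.

Put $D_i=[\pi_i,Y]=-D_i^*$, $w=\sum w_i$ and $\varepsilon_n=\sum w_i\|D_iR_n\|_2^2$. The sequence $(\varepsilon_n)$ is nondecreasing. Since $\sum w_i[\pi_i,D_i]=2Y-2\Phi(Y)=0$, we have
$$0=\sum_iw_i\operatorname{tr}\big(D_i^*[\pi_i,YR_n]\big)=\varepsilon_n+\sum_iw_i\operatorname{tr}\big((D_iQ)^*YC_i\big).$$
Moreover, $\sum w_i\|D_iQ\|_2^2=\varepsilon_{n+1}-\varepsilon_{n-1}\le32wn$. The Cauchy–Schwarz inequality gives
$$\varepsilon_n^2\le8wn(\varepsilon_{n+1}-\varepsilon_{n-1})\le(16wn)^2.$$
Thus, for $k\ge1$, the numbers $z_k=\varepsilon_{2k}$ satisfy $z_k\le32wk$ and $z_{k+1}\ge z_k+z_k^2/(24wk)$. If one of them is positive, then for all large $k$
$$\frac1{z_k}-\frac1{z_{k+1}}\ge\frac1{24wk+z_k}\ge\frac1{56wk}.$$
This contradicts the divergence of the harmonic series. Hence $D_i\xi=0$ for every $\xi$. □

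A system of subspaces is *irreducible* if only scalars commute with all its projections. It is *transitive* if only scalars leave all its subspaces invariant. Two systems are *isomorphic* if an invertible operator maps one onto the other.

**Theorem 4.2.** *On an infinite dimensional $H$ there are a frame $\mathcal W$ of five subspaces with weights $1$, and operators $L_\theta\in\mathcal P$, $0<\theta<1$, with the following properties.*

(i) *$\mathcal W$ and all $L_\theta\mathcal W$ have frame operator $2I$, and each pair $(L_\theta,\mathcal W)$ is exceptional.*

(ii) *The mutually isomorphic systems $L_\theta\mathcal W$ are pairwise unitarily inequivalent.*

(iii) *Each $L_\theta\mathcal W$ is irreducible and is not transitive.*

*Proof.* Let $\Gamma=\langle\sigma,\rho\mid\sigma^2=\rho^3=1\rangle$ and $H=\ell_2(\Gamma)$. Let $H_1,H_2$ be the eigenspaces of left translation by $\sigma$, and let $H_3,H_4,H_5$ be those of left translation by $\rho$. Then $S=2I$.

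Call the cosets $\{x,\sigma x\}$ *links* and the cosets $\{x,\rho x,\rho^2x\}$ *triangles*. Each $H_i$ is an orthogonal sum of lines, one in each coset of the relevant kind, spanned by vectors with unimodular entries. On a coset of size $r$, these vectors $\chi_1,\dots,\chi_r$ satisfy $\sum\chi_k\otimes\chi_k=rI$. Consequently, if $L\in\mathcal P$ is multiplication by $\sqrt g$, then $S'$ is multiplication by
$$\frac{2g(x)}{g(x)+g(\sigma x)}+\frac{3g(x)}{g(x)+g(\rho x)+g(\rho^2x)}.\tag{9}$$

Deleting the link $\{1,\sigma\}$ splits the Cayley graph into two branches, rooted at $1$ and $\sigma$. In each branch, a vertex at distance $2n$ from the root shares its triangle with two vertices at distance $2n+1$. Each of these is linked to a vertex at distance $2n+2$.

Put $t_n=2^{-n}\theta$ in the first branch and $t_n=-2^{-n}\theta$ in the second. Let $g$ take the value $g_k$ at distance $k$ from the root, where
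$$g_0=1+t_0,\qquad g_{2n+1}=\frac{1+t_{n+1}}{1-t_n}\,g_{2n},\qquad g_{2n+2}=\frac{1+t_{n+1}}{1-t_{n+1}}\,g_{2n+1}.$$
Since $\sum|t_n|<\infty$, multiplication by $\sqrt g$ is an operator $L=L_\theta\in\mathcal P$. The function $g$ increases strictly along the first branch and decreases along the second. In particular, it takes the value $1+\theta$ only at the identity.

The values on a triangle are proportional to $(1-t_n,1+t_{n+1},1+t_{n+1})$. Those on a link, including the deleted one, are proportional to $(1-t_n,1+t_n)$ for the appropriate $n$. Both lists have mean one. Hence (9) equals $(1+t_n)+(1-t_n)$ at distance $2n$, and $(1-t_{n+1})+(1+t_{n+1})$ at distance $2n+1$. So $S'=2I$.

Computing on each link gives
$$\|\pi_{LH_1}\pi_{LH_2}\|=\sup_x\frac{|g(x)-g(\sigma x)|}{g(x)+g(\sigma x)}=\theta.$$
This proves (ii). It also completes (i), since (2) would make this product zero.

For (iii), let $C$ commute with all five projections of $L\mathcal W$. Then $L^{-1}CL$ and $L^{-1}C^*L$ leave every $H_i$ invariant, so they commute with all left translations. The same is therefore true of $C_1=L^{-1}CL$ and $C_2=LCL^{-1}$. Thus $k_j(z)=\langle C_j\delta_{xz},\delta_x\rangle$ does not depend on $x$. From $L^2C_1=C_2L^2$ we obtain
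$$g(x)k_1(z)=k_2(z)g(xz)\qquad(x,z\in\Gamma).$$
If $k_1(z)\ne0$, then $g(xz)/g(x)$ is constant in $x$. The constant is $1$, because $g(z^n)$ is bounded above and away from zero. So $g(z)=g(1)$, which gives $z=1$. Hence $C$ is scalar, and the system is irreducible.

Finally, if $R$ is a nontrivial right translation, the nonscalar operator $LRL^{-1}$ leaves all five subspaces $LH_i$ invariant. So the system is not transitive. □

Parts (ii) and (iii) disprove both assertions of the hypothesis in [12] for $n=5$. Adding zero subspaces gives counterexamples for every $n>5$.
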